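# The exact step-size range of the extragradient algorithm for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quoc, Muu and Nguyen proved convergence of the extragradient algorithm for equilibrium problems when $\rho<\min\{\beta/(2c_1),\beta/(2c_2)\}$. Here $\rho$ is the step size, $c_1,c_2$ are the Lipschitz-type constants of the bifunction, and $\beta$ is the modulus of the regularizer. We show that their convergence result holds throughout its class of problems if and only if
$$2\rho c_1\le\beta\qquad\text{and}\qquad 2\rho\sqrt{c_1c_2}<\beta .$$
Sufficiency is proved under a weaker continuity assumption. For every other step size we construct a Lipschitz continuous pseudomonotone problem on the unit disc on which the algorithm cycles among non-solutions. For solvable monotone problems, $\rho\le\beta/(6\sqrt{c_1c_2})$ suffices whatever the ratio $c_1/c_2$, and this bound is optimal within a factor of three.

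*Keywords:* Equilibrium problem; Extragradient method; Lipschitz-type condition; Sharp step size; Pseudomonotonicity

*Mathematics Subject Classifications:* 65K10; 65K15; 90C33

## 1. Introduction and the problem statement

Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and a bifunction $f:K\times K\to\mathbb R$, we study the equilibrium problem [2]
$$\text{find }x^*\in K\text{ with }f(x^*,y)\ge0\quad\forall y\in K,\tag{PEP}$$
together with its dual
$$\text{find }x^*\in K\text{ with }f(y,x^*)\le0\quad\forall y\in K.\tag{DEP}$$
Their solution sets are written $K^*$ and $K^d$.

The extragradient method is due to Korpelevich [7], and two-step proximal schemes for equilibria appear in Flåm and Antipin [5]. Quoc, Muu and Nguyen [9] analysed such a scheme with a $\beta$-strongly convex regularizer, under Mastroeni's Lipschitz-type condition [8]
$$D_f(x,y,z):=f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in K.\tag{1.1}$$
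Their main result, [9, Theorem 3.2], assumes that $f(x,\cdot)$ is closed, convex and subdifferentiable, that $f$ is jointly lower semicontinuous, that $f(\cdot,y)$ is upper semicontinuous, that $K^d\ne\emptyset$, and that
$$0<\rho<\min\Big\{\frac{\beta}{2c_1},\frac{\beta}{2c_2}\Big\}.\tag{1.2}$$
The iterates are then bounded, their cluster points solve (PEP), and the whole sequence converges if $K^d=K^*$. (The printed statement says that cluster points solve (DEP); the proof establishes (PEP).)

Later work has extended this theorem in several directions. Vuong, Strodiot and Nguyen [13] and Hieu [6] gave variants in Hilbert spaces that keep the Euclidean form of (1.2). Adaptive rules, such as those of ur Rehman et al. [10] and Anh, Thuong and Vinh [1], compute the step size during the run. Strodiot, Vuong and Nguyen [12], Dinh and Kim [3], and Dinh et al. [4] obtained convergence of the whole sequence without generalized monotonicity by adding projection steps.

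For variational inequalities with a $\Lambda$-Lipschitz operator, the Euclidean bound $\rho<1/\Lambda$ is well known to be sharp. This shows that (1.2) cannot be improved when $c_1=c_2$. Sharp parameter ranges have also been studied for other methods for variational inequalities; see Soe, Tam and Vetrivel [11]. As far as we know, the range of validity of the algorithm of [9] has not been determined when $c_1\ne c_2$.

We determine this range, leaving the algorithm unchanged. The answer is not symmetric in the two constants.

- If $c_1\le c_2$, the exact range is $\rho<\beta/(2\sqrt{c_1c_2})$. It is larger than (1.2) by the factor $\sqrt{c_2/c_1}$. In general this gain cannot be recovered by choosing other constants in (1.1); see Example 6.1.
- If $c_1>c_2$, the exact range is $\rho\le\beta/(2c_1)$, with the endpoint included. Any larger step can produce a cycle, however small $c_2$ is, even for a Lipschitz continuous pseudomonotone bifunction in the plane.

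Exactness refers to the class of all problems with the given constants. An individual problem may tolerate larger steps.

Section 2 contains two inequalities for the subproblems. Section 3 states the main theorem and proves convergence, and Section 4 constructs the cycles. In Section 5 we show that monotone problems admit steps of order $\beta/\sqrt{c_1c_2}$ also when $c_1>c_2$. Section 6 gives examples.

## 2. Inequalities for the auxiliary problems

Recall that $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. Either property gives $K^*\subseteq K^d$. We use the following assumptions.

- **(A1)** For each $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous on $K$.
- **(A2)** Condition (1.1) holds with constants $c_1,c_2>0$.
- **(A3)** $K^d\neq\emptyset$.
- **(A4)** $\limsup_{K\ni y\to x}f(y,x)\le0$ for each $x\in K$.

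Assumption (A4) asks for upper semicontinuity of $f(\cdot,x)$ at the single point $x$. Thus the hypotheses of [9, Theorem 3.2(b)] imply (A1)–(A4).

Throughout, $G$ is continuously differentiable on an open set containing $K$ and strongly convex on $K$ with modulus $\beta>0$. Hence
$$L(x,y):=G(y)-G(x)-\langle\nabla G(x),y-x\rangle\ge\frac\beta2\|y-x\|^2\quad\forall x,y\in K.\tag{2.1}$$

The first lemma is standard.

**Lemma 2.1.** *Assume (A1), and let $x,u\in K$. The program $\min_{y\in K}\{\rho f(u,y)+L(x,y)\}$ has a unique solution $v$. For all $w\in K$,*
$$\rho f(u,w)-\rho f(u,v)\ge\langle\nabla G(x)-\nabla G(v),w-v\rangle=L(x,v)+L(v,w)-L(x,w).\tag{2.2}$$

*Proof.* The objective is lower semicontinuous and strongly convex, so it has a unique minimizer. Compare its values at $v$ and $v+t(w-v)$, use the convexity of $f(u,\cdot)$, divide by $t$, and let $t\downarrow0$. This gives the inequality. The identity follows by expanding $L$. ∎

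The next lemma lets us decrease $c_2$ at the expense of $c_1$, keeping their product fixed. It is a quantitative form of the convexity argument behind the auxiliary problem principle [8].

**Lemma 2.2.** *Assume (A1) and (A2), and let $x,u,v$ be as in Lemma 2.1. For all $w\in K$ and $t\in(0,1]$,*
$$\rho f(v,w)\ge\langle\nabla G(x)-\nabla G(v),w-v\rangle-\frac{\rho c_1}{t}\|u-v\|^2-\rho c_2t\|w-v\|^2.\tag{2.3}$$

*Proof.* Put $w_t=v+t(w-v)$. By (A1) and (1.1),
$$tf(v,w)\ge f(v,w_t)\ge f(u,w_t)-f(u,v)-c_1\|u-v\|^2-c_2t^2\|w-v\|^2 .$$
Multiply by $\rho/t$ and apply (2.2) at the point $w_t$. ∎

## 3. The extragradient algorithm and its exact range

The following is Algorithm 1 of [9].

**Algorithm 1**

*Step 0.* Choose $x^0\in K$ and $\rho>0$. Put $k=0$.

*Step 1.* Compute $y^k=\operatorname{argmin}_{y\in K}\{\rho f(x^k,y)+L(x^k,y)\}$.

*Step 2.* Compute $x^{k+1}=\operatorname{argmin}_{y\in K}\{\rho f(y^k,y)+L(x^k,y)\}$.

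*Step 3.* Increase $k$ by one and return to Step 1.

We omit the stopping test $y^k=x^k$, since the sequence is constant once it is met.

**Theorem 3.1.** *Let $c_1,c_2,\beta,\rho>0$, and consider the condition*
$$2\rho c_1\le\beta\qquad\text{and}\qquad 2\rho\sqrt{c_1c_2}<\beta.\tag{3.1}$$

**(I)** *Suppose that (3.1) and (A1)–(A3) hold, and put*
$$q=\max\Big\{\frac{2\rho c_1}{\beta},\ \frac{4\rho^2c_1c_2}{\beta^2}\Big\}\le1 .$$
*Then, for every $x^0\in K$, Algorithm 1 has the following properties.*

*(a) For every $x^*\in K^d$, the function $l(x)=L(x,x^*)$ satisfies*
$$l(x^k)-l(x^{k+1})\ge\frac\beta2(1-q)\|x^k-y^k\|^2 .\tag{3.2}$$
*In particular, if $q<1$, then $\min_{j<k}\|x^j-y^j\|^2\le 2l(x^0)/(\beta(1-q)k)$ for $k\ge1$.*

*(b) The sequence $\{x^k\}$ is bounded, $\|x^k-y^k\|\to0$, and $\liminf_k f(y^k,w)\ge0$ for every $w\in K$.*

*(c) If (A4) holds, every cluster point of $\{x^k\}$ solves (PEP). If moreover $K^*\subseteq K^d$, in particular if $f$ is pseudomonotone, then $\{x^k\}$ converges to a solution of (PEP).*

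**(II)** *Suppose that (3.1) fails. Let $K$ be the closed unit disc of $\mathbb R^2$ and $G=\frac\beta2\|\cdot\|^2$. There are a Lipschitz continuous pseudomonotone bifunction satisfying (A1)–(A4) with the constants $c_1,c_2$, and a point $x^0\in K$, such that $\{x^k\}$ is periodic and contains no solution of (PEP).*

*Proof of (I).* Write $s_k=\|x^k-y^k\|$ and $d_k=\|y^k-x^{k+1}\|$.

(a) Apply (2.2) with $(x,u,v,w)=(x^k,y^k,x^{k+1},x^*)$. Since $f(y^k,x^*)\le0$,
$$l(x^k)-l(x^{k+1})\ge L(x^k,x^{k+1})+\rho f(y^k,x^{k+1}).$$
Next apply (2.3) with $(x,u,v,w)=(x^k,x^k,y^k,x^{k+1})$. By the identity in (2.2),
$$\rho f(y^k,x^{k+1})\ge L(x^k,y^k)+L(y^k,x^{k+1})-L(x^k,x^{k+1})-\frac{\rho c_1}{t}s_k^2-\rho c_2t\,d_k^2 .$$
Together with (2.1), these inequalities give, for every $t\in(0,1]$,
$$l(x^k)-l(x^{k+1})\ge\Big(\frac\beta2-\frac{\rho c_1}t\Big)s_k^2+\Big(\frac\beta2-\rho c_2t\Big)d_k^2 .\tag{3.3}$$
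Take $t=\min\{1,\beta/(2\rho c_2)\}$. The second coefficient is then nonnegative, and the first equals $\frac\beta2(1-q)$. This proves (3.2), and summation gives the rate.

(b) By (3.2), the nonnegative sequence $\{l(x^k)\}$ is nonincreasing, so it converges. By (2.1), $C:=\sup_k\|x^k-x^*\|$ is finite. If $q<1$, then (3.2) also gives $s_k\to0$.

Suppose that $q=1$. By (3.1), this means $2\rho c_1=\beta$ and $2\rho c_2<\beta$. Taking $t=1$ in (3.3) gives $d_k\to0$. To control $s_k$ we use the dual inequality a second time, now at $x^{k+1}$. Apply (2.3) with $(x,u,v,w)=(x^k,y^k,x^{k+1},x^*)$. Since $f(x^{k+1},x^*)\le0$,
$$L(x^k,x^{k+1})\le l(x^k)-l(x^{k+1})+\frac{\rho c_1}{t}d_k^2+\rho c_2tC^2\qquad\forall t\in(0,1].$$
Let $k\to\infty$ and then $t\downarrow0$. We obtain $L(x^k,x^{k+1})\to0$, and therefore $s_k\le\|x^k-x^{k+1}\|+d_k\to0$.

In both cases $\nabla G(x^k)-\nabla G(y^k)\to0$, because $\nabla G$ is uniformly continuous on bounded subsets of $K$. For $w\in K$, inequality (2.3) with $(x,u,v)=(x^k,x^k,y^k)$ now yields
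$$\liminf_k f(y^k,w)\ge-c_2t\sup_k\|w-y^k\|^2 .$$
Letting $t\downarrow0$ completes the proof of (b).

(c) Let $x^{k_i}\to\bar x$. Then also $y^{k_i}\to\bar x$. By (1.1),
$$f(\bar x,w)\ge f(y^{k_i},w)-f(y^{k_i},\bar x)-c_1\|y^{k_i}-\bar x\|^2-c_2\|w-\bar x\|^2 .$$
By (b) and (A4), it follows that $f(\bar x,w)\ge-c_2\|w-\bar x\|^2$ for all $w\in K$. Hence, for $t\in(0,1]$,
$$tf(\bar x,w)\ge f(\bar x,\bar x+t(w-\bar x))\ge-c_2t^2\|w-\bar x\|^2 .$$
Dividing by $t$ and letting $t\downarrow0$ shows that $\bar x\in K^*$.

If $K^*\subseteq K^d$, we may take $x^*=\bar x$ in (a). The sequence $L(x^k,\bar x)$ is then nonincreasing and has a subsequence tending to zero. By (2.1), $x^k\to\bar x$. ∎

## 4. Cycles outside the range

Part (II) rests on the following proposition.

**Proposition 4.1.** *Let $a>\frac12$ and $b>0$, and let $K$ be the closed unit disc. There is a Lipschitz continuous pseudomonotone bifunction on $K$ that satisfies (A1)–(A4) with $(c_1,c_2)=(a,b)$, and for which Algorithm 1 with $\rho=1$ and $G=\frac12\|\cdot\|^2$ has a periodic orbit disjoint from $K^*$.*

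The construction starts from a slow rotation and places a narrow convex peak at each vertex $v_k$ of a regular polygon. The peak at $v_k$ is hidden from the first subproblem, whose solution is therefore $v_k$. The second subproblem is tilted so as to cancel the inward correction that the extragradient method normally makes. The descent from the peak compensates for this tilt in the dual inequality.

**Notation.** Identify $\mathbb R^2$ with $\mathbb C$, and put
$$\langle x,w\rangle=\operatorname{Re}(\bar xw),\qquad \omega(x,w)=\operatorname{Im}(\bar xw),\qquad \tau_+=\max\{\tau,0\}.$$
Fix $\kappa,\kappa'$ with $\frac12<\kappa<\kappa'<\min\{a,\frac35\}$. Let $N$ be a large **odd** integer and $\varphi=2\pi/N$. The symbols $o$, $O$ and $\sim$ refer to $N\to\infty$ and are uniform in all points and indices. Every assertion below is made for sufficiently large $N$.

**Parameters.** Set
$$\nu=\varphi^{1/4},\quad\psi=(1-\nu)\varphi,\quad\lambda=\frac{1+\varphi^{3/2}}{1-\nu},\quad u=\kappa\varphi^2,\quad\theta=\varphi^{3/2},\quad r=\varphi^2 .$$
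Thus $\lambda>1$ and $\lambda\to1$. For $k$ modulo $N$, let
$$v_k=e^{ik\varphi},\qquad \xi_k=e^{-i\psi}v_k .$$
In particular $v_0=1$ and $\xi_1=e^{i\nu\varphi}$. Define
$$A=\lambda(1-e^{i\psi})=\alpha-i\varepsilon\quad(\alpha,\varepsilon\in\mathbb R),\qquad g=\xi_0-\xi_1-A,\qquad\gamma=\langle g,\xi_1-1\rangle .$$
Taylor's formula gives
$$\begin{gathered}
\alpha\sim\tfrac12\varphi^2,\qquad \varepsilon=\varphi+\varphi^{5/2}+O(\varphi^3),\\
\operatorname{Re}g=\cos\psi-\cos\nu\varphi-\alpha\sim-\varphi^2,\qquad
\operatorname{Im}g=\varepsilon-\sin\psi-\sin\nu\varphi\sim\varphi^{5/2},\\
\gamma=(\cos\nu\varphi-1)\operatorname{Re}g+\sin(\nu\varphi)\operatorname{Im}g\sim\varphi^{15/4}.
\end{gathered}\tag{4.1}$$
We shall also use the identity
$$\langle Ax,w-x\rangle=\alpha\langle x,w-x\rangle-\varepsilon\,\omega(x,w).\tag{4.2}$$

**Building blocks.** Let $B_k=\{w\in K:|w-v_k|\le r\}$. These sets are pairwise disjoint. None of them contains $0$ or any $\xi_j$, since $r=o(\nu\varphi)$. On $K$ define
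$$\begin{aligned}
\chi_k(w)&=\big(1-2r^{-2}(1-\langle v_k,w\rangle)\big)_+,\\
T_k(w)&=\langle gv_k,w-\xi_{k+1}\rangle_+=\big(\langle gv_k,w-v_k\rangle-\gamma\big)_+,\\
E_k(w)&=H(\omega(w,v_k)),\qquad\text{where }H(\tau)=\min\{u,\kappa'(\tau-\theta)_+^2\}.
\end{aligned}$$

The function $\chi_k$ is convex, takes values in $[0,1]$, and satisfies $\chi_k(v_k)=1$. It vanishes outside $B_k$, because $|w-v_k|^2\le2(1-\langle v_k,w\rangle)$ on $K$.

The function $T_k$ is convex. Since $|g|r\le\gamma/2$, we have for $x\in B_k$ and $w\in K$
$$T_k(w)\le\big(|g||w-x|-\gamma/2\big)_+\le\frac{|g|^2}{2\gamma}|w-x|^2=o(1)|w-x|^2 .\tag{4.3}$$

The function $H$ is nondecreasing and has Lipschitz constant $2\sqrt{\kappa'u}\le2\varepsilon$. Since $\kappa<\kappa'$,
$$H(\sin\psi)=H(\sin\varphi-r)=u.\tag{4.4}$$
Both $T_k$ and $E_k$ vanish on $B_k$, by (4.3) and $r\le\theta$.

**The bifunction.** Put
$$\begin{aligned}
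m(x,w)&=\langle Ax,w-x\rangle+\sum_k\Big[\chi_k(w)\big(u-T_k(x)\big)_++\chi_k(x)\big(T_k(w)-u\big)\Big],\\
p(x,w)&=\langle Ax,w-x\rangle+\sum_k\Big[\chi_k(w)\big(u-E_k(x)-T_k(x)\big)_++\chi_k(x)\big(T_k(w)-u\big)\Big].
\end{aligned}$$
Let $h=\max\{3m,p\}$, and finally
$$f=\max\Big\{h,\ \frac h\lambda-\Big(1-\frac1\lambda\Big)\frac{3\varphi^2}4\Big\}
=h+\Big(1-\frac1\lambda\Big)\Big(-h-\frac{3\varphi^2}4\Big)_+ .\tag{4.5}$$
The bifunctions $m$ and $p$ are Lipschitz continuous, convex in $w$, and zero on the diagonal. So is $f$, which therefore satisfies (A1) and (A4). Moreover, $f(e^{i\varphi}x,e^{i\varphi}w)=f(x,w)$.

The remaining properties are verified in three lemmas.

**Lemma 4.2.** *Algorithm 1 with $\rho=1$, $G=\frac12|\cdot|^2$ and $x^0=\xi_0$ generates $x^k=\xi_k$ and $y^k=v_k$. No $\xi_k$ belongs to $K^*$.*

*Proof.* By rotational invariance, it suffices to treat $k=0$.

We have $A\xi_0=\lambda(\xi_0-1)$, and $E_0(\xi_0)=u$ by (4.4). Since $\xi_0$ lies in no $B_j$,
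$$p(\xi_0,w)\ge\lambda\langle\xi_0-1,w-\xi_0\rangle,\qquad\text{with equality at }w=1 .$$
Thus $p(\xi_0,1)\sim-\varphi^2$, whereas $3m(\xi_0,1)\le(3\kappa-3+o(1))\varphi^2$. As $\kappa<3/5$, it follows that
$$h(\xi_0,1)=p(\xi_0,1)<-3\varphi^2/4 .$$
The second term of the maximum in (4.5) is therefore active at $(\xi_0,1)$. Consequently $f(\xi_0,1)<0$, and
$$f(\xi_0,w)-f(\xi_0,1)\ge\langle\xi_0-1,w-1\rangle\quad\forall w\in K .$$
Hence $\xi_0\notin K^*$, and $1$ minimizes $f(\xi_0,\cdot)+\frac12|\cdot-\xi_0|^2$. That is, $y^0=1$.

For the second subproblem, observe that
$$f(1,w)\ge p(1,w)\ge\langle A,w-1\rangle+\langle g,w-\xi_1\rangle-u .$$
At $w=\xi_1$ the second inequality is an equality, and by (4.1) and (4.2),
$$p(1,\xi_1)=m(1,\xi_1)=-(\kappa+o(1))\varphi^2\in(-3\varphi^2/4,\,0).$$
So the first inequality is also an equality there. Since $A+g=\xi_0-\xi_1$,
$$f(1,w)-f(1,\xi_1)\ge\langle\xi_0-\xi_1,w-\xi_1\rangle\quad\forall w\in K .$$
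This shows that $x^1=\xi_1$. ∎

**Lemma 4.3.** *The bifunction $f$ is pseudomonotone, and $0\in K^*\subseteq K^d$.*

*Proof.* Since $p\le m$, formula (4.5) shows that $m<0$ implies $f<0$, and that $m\le0$ implies $f\le0$. It is therefore enough to prove that $m$ is pseudomonotone. Direct computation gives
$$m(x,w)+m(w,x)=-\alpha|x-w|^2+\sum_k\Big[\chi_k(w)\big(T_k(x)-u\big)_++\chi_k(x)\big(T_k(w)-u\big)_+\Big].\tag{4.6}$$
If $w\in B_k$, then (4.3) and $|g|^2/(4\alpha)\sim\varphi^2/2$ yield
$$T_k(x)\le|g||x-w|\le\alpha|x-w|^2+\frac{|g|^2}{4\alpha}\le\alpha|x-w|^2+u .$$
So (4.6) is nonpositive if at most one of $x,w$ lies in $\bigcup_kB_k$. It is also nonpositive if both lie in the same $B_k$, where $T_k$ vanishes.

It remains to consider $x\in B_j$ and $w\in B_k$ with $j\neq k$. We show that one of $m(x,w)$ and $m(w,x)$ is strictly negative. Since $N$ is odd, after interchanging the two points if necessary we have
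$$v_k=e^{i\vartheta}v_j,\qquad\varphi\le\vartheta\le\pi-\varphi/2 .$$
Put $\sigma=1-\cos\vartheta\in[0,2]$. By (4.1), both $T_k(x)$ and $T_j(w)$ equal $\sigma\varphi^2+o(\varphi^2)$. With (4.2), this gives
$$\frac{m(x,w)}{\varphi^2}\le-\frac{\sin\vartheta}{\varphi}-\frac\sigma2+|\sigma-\kappa|+o(1).$$
If $\sigma\le\kappa$, then $\vartheta<\pi/2$ and $\sin\vartheta\ge\sin\varphi$, so the right side is at most $\kappa-1+o(1)<0$. If $\sigma>\kappa$, we use $\sin\vartheta\ge\sin(\varphi/2)$ and $\sigma\le2$. The right side is then at most $\frac12-\kappa+o(1)<0$. This proves pseudomonotonicity.

Finally, $f(0,w)\ge3m(0,w)\ge0$ for all $w\in K$, so $0\in K^*$. ∎

**Lemma 4.4.** *For $x,y,z\in K$ and $S=|x-y|^2+|y-z|^2$,*
$$D_f(x,y,z)\le\kappa'|x-y|^2+o(1)S.$$

*Proof.* We first replace $f$ by a simpler bifunction. Put $U=u\sum_k\chi_k$ and
$$m_0(x,w)=\langle Ax,w-x\rangle+U(w)-U(x),\qquad E(x,w)=\sum_k\chi_k(w)E_k(x),$$
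and let $f_0=\max\{3m_0,\ m_0-E\}$.

By (4.3) and $E_k\le u$, both $|m-m_0|$ and $|p-(m_0-E)|$ are at most $o(1)|x-w|^2$. Also $h\ge p\ge-|A||x-w|-u$, so
$$\Big(-h-\frac{3\varphi^2}4\Big)_+\le\Big(|A||x-w|-\big(\tfrac34-\kappa\big)\varphi^2\Big)_+\le\frac{|A|^2|x-w|^2}{(3-4\kappa)\varphi^2}=O(1)|x-w|^2 .$$
Since $\lambda\to1$, we conclude that $|f-f_0|\le o(1)|x-w|^2$. As $|x-z|^2\le2S$, it suffices to prove the lemma for $f_0$.

We have $D_{m_0}(x,y,z)=\langle A(x-y),z-y\rangle\le o(1)S$. If $f_0(x,z)=3m_0(x,z)$, then $D_{f_0}\le3D_{m_0}$ and the proof is complete. Otherwise $D_{f_0}\le D_{m_0}+Q$, where
$$Q=\Delta+\min\{E(x,y),-2m_0(x,y)\},\qquad\Delta=E(y,z)-E(x,z).$$
It remains to show that
$$Q\le\kappa'|x-y|^2+o(1)S.\tag{4.7}$$

For $y\in B_j$ we have $\omega(x,v_j)-\theta\le\omega(x,y)$. Hence, for all $x,y\in K$,
$$0\le E(x,y)\le\kappa'\,\omega(x,y)_+^2\le\kappa'|x-y|^2 .\tag{4.8}$$
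This proves (4.7) if $\Delta\le0$. It also proves (4.7) if $|x-z|\ge1$, because then $S\ge\frac12$ and $\Delta\le u\le o(1)S$.

Assume from now on that $\Delta>0$ and $|x-z|<1$. Then $z\in B_k$ for some $k$, and
$$0<\Delta\le E_k(y)-E_k(x).\tag{4.9}$$
In particular $E_k(y)>0$, so $|y-v_k|\ge\omega(y,v_k)>\theta\ge2r$. Therefore
$$|y-z|\ge\tfrac12|y-v_k|\ge\theta/2 .\tag{4.10}$$
The monotonicity and Lipschitz continuity of $H$, together with (4.9) and (4.10), give
$$\Delta\le2\varepsilon\,\omega(y-x,v_k)=-2\varepsilon\,\omega(x,y)+2\varepsilon\,\omega(y-x,v_k-y)\le-2\varepsilon\,\omega(x,y)+o(1)S.\tag{4.11}$$
We distinguish three cases.

*Case 1: $\omega(x,y)\ge0$.* Then (4.7) follows from (4.8) and (4.11).

*Case 2: $x$ lies in no $B_j$.* Then $U(x)=0$, and (4.2) gives $m_0(x,y)\ge-\varepsilon\omega(x,y)-\alpha|x-y|$. By (4.10) and (4.11),
$$Q\le\Delta-2m_0(x,y)\le o(1)S+\frac{4\alpha}{\theta}|x-y||y-z|\le o(1)S .$$

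*Case 3: $\omega(x,y)<0$ and $x\in B_j$ for some $j$.* By (4.8), $E(x,y)=0$, so $Q\le\Delta$. Since $|v_j-v_k|<1+2r$, the angle between $v_j$ and $v_k$ is less than $\pi/2$. Thus either $\omega(v_j,v_k)\ge\sin\varphi$ or $\omega(v_j,v_k)\le0$.

The first alternative gives $E_k(x)=u$ by (4.4), which contradicts (4.9). So the second holds, and $\omega(x,v_k)\le r\le\theta$. Consequently
$$Q\le E_k(y)\le\kappa'\big(\omega(y,v_k)-\omega(x,v_k)\big)_+^2\le\kappa'|x-y|^2 .$$
This establishes (4.7) in all cases. ∎

*Proof of Proposition 4.1.* Since $\kappa'<a$ and $b>0$, Lemma 4.4 gives (A2) with constants $(a,b)$ for large odd $N$. Lemma 4.3 gives pseudomonotonicity and (A3), and Lemma 4.2 gives the periodic orbit. ∎

*Proof of Theorem 3.1(II).* Suppose first that $2\rho\sqrt{c_1c_2}\ge\beta$. We use the classical example $f(x,y)=\frac\beta\rho\langle x,y-x\rangle$. It is monotone, it has $K^*=K^d=\{0\}$, and
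$$D_f(x,y,z)=\frac\beta\rho\langle x-y,z-y\rangle\le2\sqrt{c_1c_2}\,\|x-y\|\|y-z\|,$$
which implies (1.1). From any $x^0\ne0$ the algorithm produces $y^0=0$ and $x^1=x^0$.

Suppose next that $2\rho c_1>\beta$. Apply Proposition 4.1 with $a=\rho c_1/\beta$ and $b=\rho c_2/\beta$, and multiply the resulting bifunction by $\beta/\rho$. The new bifunction satisfies (1.1) with constants $c_1,c_2$. The objectives of both subproblems are multiplied by $\beta$, so the orbit is unchanged. ∎

## 5. Application to monotone equilibrium problems

When $c_1$ is much larger than $c_2$, the restriction $2\rho c_1\le\beta$ separates pseudomonotone problems from monotone ones.

**Theorem 5.1.** *Let $f$ be monotone and satisfy (A1) and (A2), and let $K^*\ne\emptyset$. If $\rho>0$ satisfies either (3.1) or*
$$\rho\le\frac{\beta}{6\sqrt{c_1c_2}},\tag{5.1}$$
*then Algorithm 1 converges to a solution of (PEP) from every $x^0\in K$.*

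*Proof.* Monotonicity gives $K^*\subseteq K^d$, and hence (A3). It also gives (A4), because $f(y,x)\le-f(x,y)$ and $f(x,\cdot)$ is lower semicontinuous. By Theorem 3.1, only (5.1) needs attention.

Put $c=\sqrt{c_1c_2}$ and $R=\sqrt{c_1/c_2}$. If $R\le3$, then (5.1) implies (3.1). So let $R>3$, $M=\lceil R\rceil$ and $\tau=M/R\in[1,\frac43]$.

Given $x,y,z\in K$, set $s=\|x-y\|$, $d=\|y-z\|$ and $x_i=x+\frac iM(y-x)$. Two applications of (1.1) give
$$\begin{aligned}
f(x_i,z)-f(x_{i+1},z)&\le f(x_i,x_{i+1})+c_1s^2/M^2+c_2\|x_{i+1}-z\|^2,\\
f(x_{i+1},y)-f(x_i,y)&\le f(x_{i+1},x_i)+c_1s^2/M^2+c_2\|x_i-y\|^2 .
\end{aligned}$$
Add these for $i=0,\dots,M-1$ and use monotonicity. This yields
$$\begin{aligned}
D_f(x,y,z)&\le\frac{2c_1}{M}s^2+c_2\sum_{j=0}^{M-1}\Big(\frac{js}M+d\Big)^2+c_2\sum_{j=1}^{M}\Big(\frac{js}M\Big)^2\\
&=\frac{2c_1}Ms^2+c_2\Big[\frac{2M^2+1}{3M}s^2+(M-1)sd+Md^2\Big].
\end{aligned}$$
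Since $sd\le s^2/4+d^2$ and $M\ge2$, the bracket is at most $\frac{11}{12}Ms^2+2Md^2$. Thus
$$D_f(x,y,z)\le c\Big(\frac2\tau+\frac{11\tau}{12}\Big)s^2+2c\tau d^2\le\frac{35}{12}\,c\,(s^2+d^2).$$
So (1.1) holds with both constants equal to $\frac{35}{12}c$. For these constants (5.1) implies (3.1), and Theorem 3.1 applies. ∎

*Remark 5.2.* The first example in the proof of Theorem 3.1(II) is monotone. Hence (3.1) is also the exact range for monotone problems when $c_1\le c_2$. When $c_1>c_2$, the monotone threshold lies between $\beta/(6\sqrt{c_1c_2})$ and $\beta/(2\sqrt{c_1c_2})$; we do not determine its exact value. Its ratio to the pseudomonotone threshold $\beta/(2c_1)$ tends to infinity with $c_1/c_2$.

## 6. Examples

The first example shows that Theorem 3.1(I) does not follow from (1.2) by a better choice of constants.

*Example 6.1.* Let $K=[0,1]$, $\chi(x)=\min\{1,2x\}$ and
$$f(x,y)=y^2-x^2+2(y-x)+|y-x|-\chi(x)(y-x)^2 .$$
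This bifunction is continuous and convex in $y$, and $f(x,y)$ has the sign of $y-x$. So it is pseudomonotone, with $K^*=K^d=\{0\}$.

Put $\delta=|y-x|-|z-x|$, so that $|\delta|\le|y-z|$. Then
$$D_f(x,y,z)=\chi(y)|y-z|^2+\chi(x)\big(|y-x|^2-|z-x|^2\big)-\big(\delta+|y-z|\big).$$
The middle term is at most $2\delta_+\le\delta+|y-z|$. Therefore (1.1) holds with $c_2=1$ and every $c_1>0$, and Theorem 3.1 gives convergence for **every** $\rho>0$.

On the other hand, $D_f(0,\frac12,1)=\frac14$. Every valid pair of constants thus has $c_1+c_2\ge1$, so (1.2) never permits $\rho\ge\beta$.

The second example shows that the constant in (3.2) is optimal when $2\rho c_2\ge\beta$, a regime that (1.2) excludes.

*Example 6.2.* Suppose that (3.1) holds and $2\rho c_2\ge\beta$. Then $q=\eta^2$, where $\eta=2\rho\sqrt{c_1c_2}/\beta$. On $K=\mathbb C$ take
$$G=\tfrac\beta2|\cdot|^2,\qquad f(x,y)=2\sqrt{c_1c_2}\,\langle ix,y-x\rangle .$$
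Assumptions (A1)–(A4) hold, with $x^*=0$. The iterates are $y^k=(1-i\eta)x^k$ and $x^{k+1}=(1-\eta^2-i\eta)x^k$. Hence
$$|x^k|^2-|x^{k+1}|^2=(1-\eta^2)|x^k-y^k|^2,$$
and (3.2) is an equality at every iteration.
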